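\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\W{\mathbb W}
\def\C{\mathscr C}\def\F{\mathscr F}\def\L{\mathscr L}
\def\I{\mathcal I}\def\NN{\mathcal N}\def\d{\mathrm d}
\def\vv{\varepsilon}\def\dd{\delta}\def\DD{\Delta}\def\nn{\nabla}
\def\la{\lambda}\def\kk{\kappa}\def\<{\langle}\def\>{\rangle}
\def\Ent{\operatorname{Ent}}\def\TV{\mathrm{TV}}

\title{\bf Drift estimation from one particle of a path-dependent mean-field system with small noise and singular attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a drift parameter in a system of $N$ path-dependent mean-field SDEs with small additive noise $\vv$, when a single particle is observed with step $\dd$ on a fixed interval. The McKean-Vlasov equation is included as $N=\infty$. The particles share their initial segment and attract each other with a force whose size is a concave, nondecreasing, non-Lipschitz function of the distance, such as $r^\alpha$ with $0\le\alpha<1$. The remaining drift satisfies monotonicity, smoothness and identifiability conditions. We show that the optimal rate is $\vv\{N^{-1}+\tau(\tau\vee\dd)\}^{1/2}$, where $\tau$ is the relaxation time of the cluster, equal to $\vv^{2(1-\alpha)/(1+\alpha)}$ for the power law. A least squares estimator attains this rate. We also prove local asymptotic normality and compute the Fisher information, with no relation imposed between $\vv\to0$, $\dd\to0$ and $N$. One sampled particle has asymptotically the same information as the complete paths of all $N$ particles if and only if $N\tau(\tau\vee\dd)\to0$. One McKean-Vlasov path gives a rate faster than the classical $\vv$, reaching $\vv^3$ for the sign kernel when $\dd\le\vv^2$.
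\end{abstract}

\section{Introduction and main results}

Fix $r_0,T>0$ and equip $\C:=C([-r_0,0];\R^d)$ with the uniform norm $\|\cdot\|_\infty$. The segment of a path $X$ at time $t$ is $X_t:=X(t+\cdot)\in\C$. Let $\mathcal P_2(\C)$ be the set of probability measures on $\C$ with finite second moment, $\W_2$ the Wasserstein distance on it, and $\bar\mu$ the mean of $\mu$. Fix a probability measure $\varrho$ on $[-r_0,0]$, put $\|\zeta\|_\varrho^2:=|\zeta(0)|^2+\int|\zeta|^2\d\varrho$, and define $\W_\varrho$ as $\W_2$ with this seminorm in the cost. The parameter set $\Theta\subset\R^p$ is bounded, open and convex, and $\theta_0\in\Theta$ is the true value. We write $\|\cdot\|_k$ for the norm of $L^k(\P)$ and ${}^*$ for transposes and adjoints.

When a diffusion with small noise $\vv$ is observed on a fixed interval, a smooth drift parameter is estimated at rate $\vv$; see \cite{Ku,SU}, and \cite{NS} for functional equations. Ren and Wu \cite{RW} obtained this rate for path-dependent McKean-Vlasov SDEs under a monotone condition, with a contrast built on a tamed Euler scheme. They name H\"older continuous drifts as a motivation for that setting, but their theorems also require a local Lipschitz condition. Genon-Catalot and Lar\'edo \cite{GL1} study self-stabilizing diffusions with smooth interaction, where the rate from one path on a fixed interval is again $\vv$. In \cite{GL2} they let the horizon grow.

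A McKean-Vlasov equation describes one member of a large population. Observing all $N$ members gains a factor $\sqrt N$; see \cite{Ka,AHPP,DH,HP}. Systems with singular repulsion are treated in \cite{AMS}, and inference from one member over a long horizon in \cite{PZ}. We ask how much of the information held by the population can be read from one member in a fixed time. For a Lipschitz interaction, the rate from one member stays at $\vv$ for every $N$ (Remark \ref{lip}). We show that H\"older or discontinuous attraction changes the answer, and we compute the information exactly.

For $2\le N<\infty$ consider
\begin{equation}\label{sys}
\d X^i(t)=\Big\{b(X^i_t,\mu^N_t,\theta)-\frac1N\sum_{j=1}^NK(X^i(t)-X^j(t))\Big\}\d t+\vv\,\d B^i(t),\qquad X^i_0=\xi\in\C,
\end{equation}
where $\mu_t^N:=N^{-1}\sum_j\dd_{X^j_t}$ and the $B^i$ are independent $d$-dimensional Brownian motions. By $N=\infty$ we mean the McKean-Vlasov equation
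\begin{equation}\label{mv}
\d X^1(t)=\big\{b(X^1_t,\L_{X^1_t},\theta)-(K*\L_{X^1(t)})(X^1(t))\big\}\d t+\vv\,\d B^1(t),\qquad X_0^1=\xi.
\end{equation}
The data are $X^1(k\dd)$, $k=1,\dots,n$, with $\dd=T/n$. Their law is denoted by $P_\theta$. The interaction satisfies:
\begin{enumerate}
\item[({\bf K})] $K(0)=0$ and $K(z)=\varphi(|z|)z/|z|$, where $\varphi:(0,\infty)\to(0,\infty)$ is nondecreasing and concave, and $\varphi(r)/r\to\infty$ as $r\downarrow0$.
\end{enumerate}
For $b:\C\times\mathcal P_2(\C)\times\overline\Theta\to\R^d$ we assume that there are $L>0$ and $q\ge2$ such that, for all values of the arguments:
\begin{enumerate}
\item[({\bf A1})] $\<\zeta(0)-\zeta'(0),b(\zeta,\mu,\theta)-b(\zeta',\mu,\theta)\>\le L\|\zeta-\zeta'\|_\varrho^2$.
\item[({\bf A2})] $\nn_\theta b$ exists and is jointly continuous, and
\begin{align*}
&|b(\zeta,\mu,\theta)-b(\zeta',\mu',\theta')|\\
&\quad\le L\big(1+\|\zeta\|_\infty+\|\zeta'\|_\infty+\W_2(\mu,\dd_0)\big)^q\big(\|\zeta-\zeta'\|_\infty+|\theta-\theta'|\big)+L\W_\varrho(\mu,\mu').
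\end{align*}
\end{enumerate}
Then $\d x^\theta(t)=b(x^\theta_t,\dd_{x^\theta_t},\theta)\d t$, $x^\theta_0=\xi$, has a unique solution, which is Lipschitz in $(t,\theta)\in[0,T]\times\overline\Theta$. Write $x:=x^{\theta_0}$ and $\dot b(t):=\nn_\theta b(x_t,\dd_{x_t},\theta_0)$. We further assume:
\begin{enumerate}
\item[({\bf A3})] There are linear maps $A_t,\tilde A_t:\C\to\R^d$, measurable in $t\in[0,T]$ and of norm at most $L$, such that
\[
|b(\zeta,\mu,\theta)-b(x_t,\dd_{x_t},\theta_0)-A_t(\zeta-x_t)-\tilde A_t(\bar\mu-x_t)-\dot b(t)(\theta-\theta_0)|\le L(r^2+r^q),
\]
where $r=\|\zeta-x_t\|_\infty+\W_2(\mu,\dd_{x_t})+|\theta-\theta_0|$.
\item[({\bf A4})] $x^\theta\not\equiv x$ on $[0,T]$ for $\theta\in\overline\Theta\setminus\{\theta_0\}$, and $I_0:=\int_0^T\dot b^*\dot b\,\d t$ is invertible.
\end{enumerate}
These conditions allow discrete and distributed delays and superlinear growth. Condition ({\bf A4}) corresponds to the identifiability and nondegeneracy conditions in \cite{RW}.

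Define the width $\ell$ of the cluster, its relaxation time $\tau$, and the rate $v$ by
\begin{equation}\label{scales}
\ell\varphi(\ell)=\vv^2,\qquad \tau:=\frac{\ell}{\varphi(\ell)}=\frac{\ell^2}{\vv^2},\qquad v:=\vv\Big(\frac1N+\tau(\tau\vee\dd)\Big)^{1/2}.
\end{equation}
By ({\bf K}), $\tau\to0$ as $\vv\to0$. For $\varphi(r)=r^\alpha$ we have $\ell=\vv^{2/(1+\alpha)}$ and $\tau=\ell^{1-\alpha}$. \emph{Unless stated otherwise, limits are taken along an arbitrary sequence $(\vv,n,N)$ with $\vv\to0$, $n\to\infty$ and $2\le N\le\infty$.}

The least squares estimator is any measurable choice of
\[
\hat\theta\in\arg\min_{\theta\in\overline\Theta}\sum_{k=1}^n|X^1(k\dd)-x^\theta(k\dd)|^2 .
\]
It is a minimum distance estimator in the sense of \cite{Ku}, and it does not use $K$, $\vv$, $N$ or any law.

\begin{thm}\label{th1}
Assume {\rm({\bf K})} and {\rm({\bf A1})--({\bf A4})}. Then $v^{-1}(\hat\theta-\theta_0)$ is bounded in $P_{\theta_0}$-probability.
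\end{thm}

For $N<\infty$, let $\mathbf P_\theta$ be the joint law of the complete paths of all $N$ particles on $[0,T]$.

\begin{thm}\label{th2}
Assume {\rm({\bf K})} and {\rm({\bf A1})--({\bf A4})}. Let $N<\infty$ and $\theta=\theta_0+\vv N^{-1/2}h$, with $h$ bounded. Under $\mathbf P_{\theta_0}$,
\begin{equation}\label{full}
\log\frac{\d\mathbf P_\theta}{\d\mathbf P_{\theta_0}}=h^*\Lambda_0-\frac12h^*I_0h+o_P(1),\qquad\Lambda_0\sim\mathrm N(0,I_0).
\end{equation}
If $N\tau(\tau\vee\dd)\to0$, then the sampled first particle is locally asymptotically sufficient:
\[
\E\Big|\frac{\d\mathbf P_\theta}{\d\mathbf P_{\theta_0}}-\frac{\d P_\theta}{\d P_{\theta_0}}\big(X^1(\dd),\dots,X^1(n\dd)\big)\Big|\to0.
\]
\end{thm}

The information in the general case involves a slow and a fast object. For the slow one, let $\Gamma$ be the bounded injective operator on $L^2([0,T];\R^d)$ that maps $f$ to the solution of
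\[
y'(t)=(A_t+\tilde A_t)y_t+f(t),\qquad y_0=0,
\]
and put $\dot x:=\Gamma\dot b$, column by column. By ({\bf A3}) and Gronwall's inequality,
\begin{equation}\label{taylor}
\sup_{t\le T}|x^\theta(t)-x(t)-\dot x(t)(\theta-\theta_0)|\le C|\theta-\theta_0|^2 .
\end{equation}

For the fast one, set $V(z):=\int_0^{|z|}\varphi(\ell r)/\varphi(\ell)\,\d r$. By Lemma \ref{eq} below, there is exactly one centered probability density $\pi$ with $\pi\propto e^{-2U}$, where $U:=V*\pi$. Let $Z^\star$ be the stationary solution of
\begin{equation}\label{lang}
\d Z^\star(s)=-\nn U(Z^\star(s))\d s+\d w(s),
\end{equation}
with $w$ a Brownian motion. Put $\DD:=\dd/\tau$ and
\[
S:=\E\Big[\int_0^\DD\nn^2U(Z^\star(s))\,\d w(s)\,\Big|\,Z^\star(0),Z^\star(\DD)\Big],\qquad J:=\frac{\E|S|^2}{d(\DD\wedge1)} .
\]
Thus $S$ is the score of one transition of $Z^\star$ for a shift of $U$. The number $J$ stays in a compact subset of $(0,\infty)$ (Lemma \ref{J}). With the inner product of $L^2([0,T];\R^d)$ applied to columns, define the $p\times p$ matrix
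\begin{equation}\label{info}
\I:=\frac1{\vv^2}\Big\<\dot x,\Big(\frac{\Gamma\Gamma^*}N+\frac{\tau(\tau\vee\dd)}J\Big)^{-1}\dot x\Big\>.
\end{equation}

\begin{thm}\label{th3}
Assume {\rm({\bf K})} and {\rm({\bf A1})--({\bf A4})}. Then $v^2\I$ and its inverse are bounded, and the following hold.
\begin{enumerate}
\item[(i)] There are statistics $\Lambda$ with $(v^2\I)^{-1/2}\Lambda\to\mathrm N(0,\mathrm{Id})$ in law under $P_{\theta_0}$ such that, for every bounded sequence $h$,
\[
\log\frac{\d P_{\theta_0+vh}}{\d P_{\theta_0}}=h^*\Lambda-\frac{v^2}2h^*\I h+o_P(1).
\]
\item[(ii)] If $K$, $\vv$ and $N$ are known, there is an estimator $\tilde\theta$ such that $\I^{1/2}(\tilde\theta-\theta)\to\mathrm N(0,\mathrm{Id})$ in law under $P_\theta$, whenever $\theta=\theta_0+vh$ with $h$ bounded.
\item[(iii)] For $N<\infty$, $\vv^2N^{-1}\I\to I_0$ if and only if $N\tau(\tau\vee\dd)\to0$.
\end{enumerate}
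\end{thm}

By (i) and the local asymptotic minimax theorem \cite{LY}, the rate $v$ cannot be improved and $\I^{-1}$ is the efficiency bound. The estimator in (ii) attains this bound. It uses the exact likelihood, so we do not offer it as an algorithm. Compared with the work cited above, the theorems show three new effects.
\begin{itemize}
\item[(a)] One McKean-Vlasov path gives the rate $\vv\sqrt{\tau(\tau\vee\dd)}=o(\vv)$, although $\theta$ enters only the smooth part of the drift.
\item[(b)] One particle carries all the local information in a population of size $N\ll1/(\tau(\tau\vee\dd))$, and this threshold is exact.
\item[(c)] At the threshold the limit is a Gaussian linear filtering problem. Formula \eqref{info} covers the whole transition, at every sampling frequency.
\end{itemize}

The mechanism is the approximation
\[
X^1(t)\approx x^\theta(t)+\vv N^{-1/2}G(t)+\ell Z^\star(t/\tau),
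\]
where $G$ is Gaussian with covariance operator $\Gamma\Gamma^*$. The attraction makes the observed particle an accurate and rapidly refreshed measurement of the center of mass. To prove this we need almost optimal propagation of chaos over $T/\tau$ relaxation times, for a force that need not be continuous or strictly monotone.

Centering the system is due to Malrieu \cite{Ma}. Long-time estimates without uniform convexity appear in \cite{CGM,BGG}, and for rank-based forces in \cite{JM}. Our argument uses the gradient flow structure of the particle system, as does \cite{Sa}, together with a transport inequality of Cordero-Erausquin \cite{CE}, tensorized in the manner of Marton and Talagrand. Writing a score as a conditional expectation is classical (see \cite{Go}), and the construction of $\tilde\theta$ is Le Cam's \cite{LY}.

\begin{exa}\label{exa}
Let $d=1$ and $K=\operatorname{sign}$. Then $v^2=\vv^2/N+\vv^4(\vv^2\vee\dd)$. Moreover, $J\to8/15$ if $\dd/\vv^2\to0$, and $J\to4/3$ if $\dd/\vv^2\to\infty$. The theorems apply to the drift considered in \cite{RW},
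\[
b(\zeta,\mu,\theta)=\theta^{(1)}+\theta^{(2)}\Big(-\zeta(0)^3+\zeta(0)+\int_{-r_0}^0\{\zeta(u)+\bar\mu(u)\}\d u\Big),
\]
with $\overline\Theta\subset(0,\infty)^2$ and $\xi=0$. They also apply to $b\equiv\theta$. In that case the fraction of the total information carried by one particle is
\[
\frac{\I}{NT\vv^{-2}}=1-\frac{\tanh(\omega T)}{\omega T},\qquad \omega^2=\frac{J}{N\vv^2(\vv^2\vee\dd)}\qquad(N<\infty).
\]
\end{exa}

Sections \ref{s2}, \ref{s3} and \ref{s4} prove the three theorems, and Section \ref{s5} treats the example. The constants $c,C>0$ may vary between occurrences but do not depend on $\vv$, $n$ or $N$.

\section{Proof of Theorem \ref{th1}}\label{s2}

Write $\beta^i_\theta(t,X)$ for the drift of the $i$-th particle in \eqref{sys}. A bar over a particle variable denotes its average over $i$. The map $K$ is odd, and it is monotone because it is a subgradient of the convex function $W(z)=\int_0^{|z|}\varphi$. Symmetrizing in $(i,j)$ and using ({\bf A1})--({\bf A2}), we get
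\begin{equation}\label{mono}
\sum_i\<X^i(t)-X'^i(t),\beta^i_\theta(t,X)-\beta^i_\theta(t,X')\>\le C\sum_i\|X^i_t-X'^i_t\|_\varrho^2 .
\end{equation}
The first lemma gives well-posedness and a way to compare laws of the first particle.

\begin{lem}\label{wp}
{\rm(i)} Equations \eqref{sys} and \eqref{mv} have unique strong solutions with finite moments, and for every $k$,
\begin{equation}\label{apriori}
\big\|\sup_{t\le T}|X^1(t)-x^\theta(t)|\big\|_k\le C_k\vv .
\end{equation}

{\rm(ii)} Let $N<\infty$ and $\d\tilde X^i=\tilde\beta^i\d t+\vv\,\d B^i$, $\tilde X^i_0=\xi$, where the $\tilde\beta^i$ are progressive with moments of all orders bounded in $t$. There is a unique process $\hat X$ with $\hat X^1=\tilde X^1$ whose other components solve their equations in \eqref{sys}. It satisfies
\begin{equation}\label{pin1}
\sup_{u\le t}\sum_i\E|\hat X^i(u)-\tilde X^i(u)|^2\le C\sum_i\int_0^t\E|\tilde\beta^i(u)-\beta^i_\theta(u,\tilde X)|^2\d u .
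\end{equation}
On $[0,t]$, the relative entropy of the law of $\tilde X^1$ with respect to that of the first particle of \eqref{sys} is at most
\begin{equation}\label{pin2}
\frac1{2\vv^2}\int_0^t\E|\tilde\beta^1(u)-\beta^1_\theta(u,\hat X)|^2\d u .
\end{equation}

{\rm(iii)} For fixed $\vv$ and $\theta$, the law of the first particle of \eqref{sys} converges in total variation, as $N\to\infty$, to that of the solution of \eqref{mv}.
\end{lem}

\begin{proof}
(i) Suppose first that $K$ is Lipschitz. For $N<\infty$ the drift is locally Lipschitz and satisfies \eqref{mono}, so the system is well posed. For $N=\infty$ we use \cite[Theorem 3.1]{HRW}. With additive noise, it gives strong well-posedness for a continuous drift that is bounded on bounded sets, grows at most linearly in $\mu$ at $\zeta=0$, and is one-sided Lipschitz with respect to $\|\cdot\|_\infty$ and $\W_2$.

Apply It\^o's formula to $N^{-1}\sum_i|X^i-x^\theta|^2$ and to $|X^1-X^2|^2$. For $N=\infty$, averages are read as expectations and $X^2$ is an independent copy of $X^1$. In both computations the interaction has a nonpositive contribution. The Burkholder-Davis-Gundy and Gronwall inequalities bound the suprema of both quantities by $C_k\vv^2$ in $L^k$. The first controls $\bar X-x^\theta$. The second controls $X^1-\bar X$, which is an average of pair differences. This proves \eqref{apriori} with constants independent of $K$.

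In general, replace $\varphi(r)$ by $\varphi(r)\wedge jr$. The resulting $K_j$ is Lipschitz, and its convex potential satisfies $0\le W-W_j\le a_j$ with $a_j\to0$. The subgradient inequality gives
\[
\<z-z',K_j(z)-K_l(z')\>\ge-a_j-a_l.
\]
By symmetrization and Gronwall's inequality, the solutions are Cauchy in $L^2$, uniformly in $t$. Their drifts are bounded in every $L^k$. Hence they converge uniformly on $[0,T]$, in $L^2$, to an It\^o process with square integrable drift. Its law is absolutely continuous with respect to that of $\xi(0)+\vv B$ \cite[Chapter 7]{LS}. So two distinct particles, or two independent copies, almost surely differ at any given $t>0$. Since $K_j\to K$ locally uniformly off the origin, the limit solves the equation. Uniqueness follows from \eqref{mono} and its analogue for expectations.

(ii) The same approximation yields $\hat X$. As $\hat X^1-\tilde X^1=0$, inequality \eqref{mono} and Gronwall's inequality give \eqref{pin1}. The vector $\hat X$ solves \eqref{sys} with the extra drift $\tilde\beta^1-\beta^1_\theta(\cdot,\hat X)$ in its first component. Girsanov's theorem, with the usual localization, gives \eqref{pin2}.

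(iii) Apply (ii) to independent copies $\tilde X^i$ of the solution of \eqref{mv}. By the law of large numbers, $\tilde\beta^1-\beta^1_\theta(\cdot,\tilde X)\to0$ in $L^2(\d t\times\P)$. By \eqref{pin1} and exchangeability, $\hat X^2(t)-\tilde X^2(t)\to0$ in $L^2$, uniformly in $t$. The map $K$ is almost surely continuous at $\tilde X^1(t)-\tilde X^2(t)$, and $|K(z)-K(z')|\le C(1+|z-z'|)$ by the argument for \eqref{holder} below. Hence \eqref{pin2} tends to zero, and Pinsker's inequality applies.
\end{proof}

\begin{rem}\label{lip}
If $\varphi(r)/r$ were bounded, $K$ would be Lipschitz. Taking for $\tilde X$ the system with parameter $\theta_0$, the bounds \eqref{pin1} and \eqref{pin2} would give relative entropy at most $C|\theta-\theta_0|^2/\vv^2$, uniformly in $N$. No estimator based on one particle could then improve on the rate $\vv$ locally uniformly.
\end{rem}

We next collect properties of $V$ that are uniform in $\vv$. Set $\nn V(0)=0$ and write $\nn V(z)=\psi(|z|)z$. By concavity, $\psi$ is nonincreasing and $r\wedge1\le r\psi(r)\le r\vee1$. Hence
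\[
V(z)\ge|z|-\tfrac12,\qquad V(2z)\le4V(z),\qquad V(z+z')\le2V(z)+2V(z').
\]
For $|z|\ge|z'|>0$ we have $0\le(\psi(|z'|)-\psi(|z|))|z'|\le\psi(|z|)(|z|-|z'|)$. Therefore, for every $r>0$,
\begin{equation}\label{holder}
|\nn V(z)-\nn V(z')|\le2|z-z'|\Big(1+\frac1{|z|\vee|z'|}\Big)\le C(|z-z'|+r)\Big(1+\frac1{|z|+r}\Big).
\end{equation}
Put $\Ent(\nu):=\int\nu\log\nu$ and $\NN(r):=r\wedge r^2$.

\begin{lem}\label{eq}
There is exactly one centered density $\pi$ such that $U=V*\pi$ is finite and $\pi\propto e^{-2U}$. It is invariant under orthogonal maps. The following hold with constants depending only on $d$.
\begin{enumerate}
\item[(i)] $\pi(z)\le Ce^{-2|z|}$, $|\nn U(z)|\le C(1+|z|)$, and $\nn^2U$, $\nn^3U$ are bounded by $C$.
\item[(ii)] The reversible semigroup $(\mathsf P_s)$ of \eqref{lang} has spectral gap at least $c$, and
$\|\mathsf P_s(z,\cdot)-\pi\|_\TV\le Ce^{|z|/2-cs}$.
\item[(iii)] If $\nu$ is centered, with finite second moment and entropy, there is a coupling $(\chi,y)$ of $\pi$ and $\nu$ with
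\[
\Ent(\nu)-\Ent(\pi)\ge\E\big[-2\<\nn U(\chi),y-\chi\>+c\,\NN(|y-\chi|)\big].
\]
\end{enumerate}
\end{lem}

\begin{proof}
The functional $F(\nu)=\iint V(z-z')\nu(\d z)\nu(\d z')+\Ent(\nu)$ is translation invariant. For centered $\nu$ it is at least $\frac12\int|z|\d\nu-C$. By tightness and lower semicontinuity it has a minimizer $\pi$ among measures with a first moment, and we may center $\pi$. Then $U=V*\pi$ is finite and convex, and $U\ge V$. Let $\pi'\propto e^{-2U}$. Convexity of the entropy gives
\[
F((1-t)\pi+t\pi')\le F(\pi)-t\int\pi\log(\pi/\pi')+O(t^2),
\]
so $\pi=\pi'$.

Now let $\pi$ be any centered solution, and let $\chi,\chi'$ be independent with law $\pi$. Integration by parts and convexity give
\[
d=\E\<\chi-\chi',\nn V(\chi-\chi')\>\ge\E V(\chi-\chi')\ge U(0).
\]
Thus $V\le U\le2V+2d$, which yields the bounds on $\pi$ and $\nn U$. Next,
\[
\nn^2U(z)=\int\{\nn V(z-y)-\nn V(z)\}\otimes\nn\pi(y)\d y
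\]
is bounded, by \eqref{holder} with $r=1$ and $\nn\pi=-2\pi\nn U$. The same formula with $\nn^2\pi$ bounds $\nn^3U$.

The Cheeger constant $h_\pi$ of the log-concave measure $\pi$ is at least $c/\E|\chi|$ \cite{KLS}. This gives the spectral gap. Since $\<z,\nn U(z)\>\ge|z|-C$, the function $\exp(\frac12\sqrt{1+|z|^2})$ satisfies a geometric drift condition with uniform constants. By (i), the kernels $\mathsf P_1(z,\cdot)$ are uniformly minorized on bounded sets. Harris' theorem \cite{HM} completes the proof of (ii).

For a centered $\nu$, \cite[Theorem 3]{CE} states that there is a coupling $(\chi,y)$ of $\pi$ and $\nu$ with
\[
\int\nu\log(\nu/\pi)\ge\E\big[2U(y)-2U(\chi)-2\<\nn U(\chi),y-\chi\>+c\,\NN(h_\pi|y-\chi|)\big],
\]
where $c$ is universal. This gives (iii). By convexity of $V$, (iii) implies $F(\nu)\ge F(\pi)+c\,\E\NN(|y-\chi|)$. Applying this in both directions to two solutions proves uniqueness, and orthogonal invariance follows.
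\end{proof}

In the rest of the lemmas, $N<\infty$, $\dd\le1$, $\vv$ is small, and the system is run with a parameter $\theta$ such that $|\theta-\theta_0|\le Cv$. Put
\[
m:=(\tau\vee\dd)^{-1},\qquad\la:=N^{-1/2}+\tau,\qquad s_0:=\tau^{-1/100}.
\]
From \eqref{scales},
\begin{equation}\label{rel}
\vv^2\le C\ell,\qquad\ell\le C\tau,\qquad v^2=\vv^2/N+\ell^2/m,\qquad\ell\la\le2\sqrt\tau\,v .
\end{equation}
We write $a\prec a'$ if $a\le C_\eta\tau^{-\eta}a'$ for every $\eta>0$, uniformly in $\vv,n,N,\theta$ and time. If $\|\Xi\|_k\prec1$ for every $k$, then $\P(|\Xi|>\tau^{-\eta})=O(\tau^j)$ for all $\eta,j>0$.

For $0\le s\le T/\tau$, define
\[
Y^i(s):=\ell^{-1}\{X^i(\tau s)-x(\tau s)\},\qquad Z^i:=Y^i-\bar Y,\qquad w^i(s):=\tau^{-1/2}B^i(\tau s).
\]
Then
\begin{equation}\label{resc}
\d Y^i=-\frac1N\sum_j\nn V(Z^i-Z^j)\d s+\tau R^i\d s+\d w^i,
\end{equation}
where $R^i(s):=\ell^{-1}\{b(X^i_t,\mu^N_t,\theta)-b(x_t,\dd_{x_t},\theta_0)\}$ with $t=\tau s$. Let $B^0:=N^{-1/2}\sum_iB^i$, and let $G$ solve
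\begin{equation}\label{G}
\d G(t)=(A_t+\tilde A_t)G_t\,\d t+\d B^0(t),\qquad G_0=0 .
\end{equation}

\begin{lem}\label{mom}
For every $k$, $\|\sup_s|Z^1(s)|\|_k\prec1$, $\|R^1(s)-\bar R(s)\|_k\prec1$, $\tau\|R^1(s)\|_k\prec\la$, and
\begin{equation}\label{center}
\big\|\sup_{t\le T}|\bar X(t)-x(t)-\vv N^{-1/2}G(t)-\dot x(t)(\theta-\theta_0)|\big\|_k\prec\ell\la .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{apriori}, the remainder in ({\bf A3}) at $(X^i_t,\mu^N_t,\theta)$ is $O(\vv^2)=O(\ell)$ in every $L^k$. Represent $A_t$ by a measure and use Minkowski's inequality to get
\begin{equation}\label{R}
\|R^1(s)-\bar R(s)\|_k\le C_k\big(1+\sup_{u\le s}\|Z^1(u)\|_k\big).
\end{equation}
For $k\ge2$ we have $\<|z|^{k-2}z-|z'|^{k-2}z',z-z'\>\ge\frac12(|z|^{k-2}+|z'|^{k-2})|z-z'|^2$. Also $\nn V(z)$ is a nonnegative multiple of $z$, and $\<z,\nn V(z)\>\ge V(z)$. Symmetrization and Jensen's inequality, with $\bar Z=0$, give
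\[
\frac1N\sum_{i,j}\<|Z^i|^{k-2}Z^i,\nn V(Z^i-Z^j)\>\ge\frac1{2N}\sum_{i,j}|Z^i|^{k-2}V(Z^i-Z^j)\ge\frac12\sum_i|Z^i|^{k-2}V(Z^i).
\]
Since $V(z)\ge|z|-\frac12$, this absorbs the It\^o correction up to a constant. With \eqref{R} we obtain
\[
\frac{\d}{\d s}\E|Z^1(s)|^k\le C_k+C_k\tau\sup_{u\le s}\E|Z^1(u)|^k .
\]
Hence $\E|Z^1(s)|^k\le C_k/\tau$. As $k$ is arbitrary, $\|Z^1(s)\|_k\prec1$, and the bound on $R^1-\bar R$ follows. By \eqref{resc} the same bound holds for the supremum of $|Z^1|$ over a unit interval. Taking the maximum over $O(1/\tau)$ intervals costs only $\tau^{-1/k}$ in $L^k$, which proves the first claim.

The interaction cancels in the equation for $\bar X$. By ({\bf A3}) and Gronwall's inequality, the left side of \eqref{center} is at most $C$ times the supremum over $t$ of the $L^k$ norm of the remainder. It is thus $O(\ell)$ at first. Together with the bound on $Z^1$, this gives
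\[
\big\|\sup_t|X^1(t)-x(t)|\big\|_k\prec\vv N^{-1/2}+\ell.
\]
The remainder is therefore $\prec\vv^2/N+\ell^2\le C\ell\la$, which proves \eqref{center}. Finally, $\tau\|R^1\|_k\prec\tau\ell^{-1}(\vv N^{-1/2}+\ell)\le\la$.
\end{proof}

The next lemma is the main estimate. Let $\d O=-O\,\d s+\d\bar w$ with $O(0)=0$, so that $\E|O(s)|^2\le d/N$. Let $\rho_s$ be the law of $(Z^i(s)+O(s))_{i\le N}$. Adding $O$ only serves to make the noise nondegenerate. We use $\W_2$ also for the Euclidean Wasserstein distance on $\R^{dN}$.

\begin{lem}\label{chaos}
For $s_0\le s\le T/\tau$, $f(s):=N^{-1}\W_2(\rho_s,\pi^{\otimes N})^2\prec\la^2$.
\end{lem}

\begin{proof}
Define the convex function $H$ and the free energy $\mathcal F$ by
\[
H(z):=\frac1{2N}\sum_{i,j}V(z^i-z^j)+\frac N2|\bar z|^2,\qquad\mathcal F(\rho):=\int H\d\rho+\frac12\Ent(\rho).
\]
The vector $(Z^i+O)_i$ solves $\d z=-\nn H(z)\d s+\d(w^i)_i$ with the extra drift $\tau(R^i-\bar R)_i$. Let $\rho_{s,u}$ be the law at time $u$ of the equation without the extra drift, started from $\rho_s$. Synchronous coupling and convexity give
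\begin{equation}\label{pert}
\W_2(\rho_{s+u},\rho_{s,u})\prec u\tau\sqrt N .
\end{equation}
The evolution variational inequality for the Fokker-Planck equation with a convex potential \cite[Chapter 11]{AGS} states that
\begin{equation}\label{evi}
\W_2(\rho_{s,u},\pi^{\otimes N})^2-\W_2(\rho_s,\pi^{\otimes N})^2\le-2u\{\mathcal F(\rho_{s,u})-\mathcal F(\pi^{\otimes N})\}.
\end{equation}
It suffices to know this when $\nn H$ is Lipschitz: our case follows from the approximation in Lemma \ref{wp} and lower semicontinuity of the entropy.

We bound the difference of free energies from below. Let $y\sim\rho_{s,u}$, and let $M^i$ be the conditional mean of $y^i$ given $y^1,\dots,y^{i-1}$. For $i=1,\dots,N$ in turn, couple the conditional law of $y^i-M^i$ with $\pi$ as in Lemma \ref{eq}(iii), choosing the optimal coupling measurably. This produces a variable $\chi^i$ with law $\pi$, independent of $(y^j,\chi^j)_{j<i}$. Hence $\chi\sim\pi^{\otimes N}$ and $\E\<\nn U(\chi^i),M^i\>=0$. Put $D=y-\chi$. The chain rule for entropy and the convexity of $H$ give
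\begin{equation}\label{coer}
\mathcal F(\rho_{s,u})-\mathcal F(\pi^{\otimes N})\ge\sum_i\E\<\nn_iH(\chi)-\nn U(\chi^i),D^i\>+c\sum_i\E\NN(|D^i-M^i|).
\end{equation}
Since $\nn_iH(\chi)=N^{-1}\sum_j\nn V(\chi^i-\chi^j)+\bar\chi$, independence gives
\begin{equation}\label{lln}
\E|\nn_iH(\chi)-\nn U(\chi^i)|^2\le C/N .
\end{equation}
By exchangeability, $M^i$ is also the conditional mean of the average of $y^i,\dots,y^N$, and $\E\<y^1,y^2\>\le\E|\bar y|^2\le d/N$. Therefore
\[
\E|M^i|^2\le\frac{\E|y^1|^2}{N-i+1}+\frac dN .
\]
As $u\downarrow0$, the moments of $y^1$ tend to those of $Z^1(s)+O(s)$, which are $\prec1$. For small $u$ it follows that $N^{-1}\sum_i\E|M^i|^2\prec N^{-1}\log N\prec\la^2$.

Fix $\eta\in(0,1/100)$ and put $a=N^{-1}\E|D|^2$. We have
\[
\NN(|D^i|)\le4\NN(|D^i-M^i|)+4|M^i|^2,\qquad|D^i|^2\le\tau^{-\eta}\NN(|D^i|)+|D^i|^2\mathbf 1_{\{|D^i|>\tau^{-\eta}\}}.
\]
The last term has expectation $O(\tau^2)$ for small $u$. So \eqref{coer} and \eqref{lln} yield
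\[
\frac{\mathcal F(\rho_{s,u})-\mathcal F(\pi^{\otimes N})}N\ge c\tau^\eta a-C\sqrt{a/N}-C_\eta\tau^{-\eta}\la^2\ge\frac c2\tau^\eta a-C_\eta\tau^{-\eta}\la^2 .
\]
Moreover $a\ge N^{-1}\W_2(\rho_{s,u},\pi^{\otimes N})^2$. Insert this in \eqref{evi}, use \eqref{pert}, and let $u\downarrow0$. The upper right derivative of the continuous function $f$ is at most
\[
-c\tau^\eta f+C_\eta\tau^{-\eta}\la^2+C_\eta\tau^{1-\eta}\sqrt f\le-\frac c2\tau^\eta f+C_\eta\tau^{-3\eta}\la^2 .
\]
Since $f(0)\le C$, we get $f(s)\le Ce^{-c\tau^\eta s/2}+C_\eta\tau^{-4\eta}\la^2$. For $s\ge s_0$ the first term is $O(\tau^2)$.
\end{proof}

Although $\nn V$ is not Lipschitz, the same rate holds for the force.

\begin{lem}\label{force}
For $s_0\le s\le T/\tau$,
\[
\Big\|\frac1N\sum_j\nn V(Z^1(s)-Z^j(s))-\nn U(Z^1(s))\Big\|_2\prec\la .
\]
\end{lem}

\begin{proof}
Take an optimal coupling $(y,\chi)$ of $\rho_s$ and $\pi^{\otimes N}$, and realize $Z^i$ as $y^i-\bar y$. By exchangeability it suffices to bound the mean square error averaged over the particles. In view of \eqref{lln}, Lemma \ref{chaos} and the Lipschitz continuity of $\nn U$, it remains to show that $N^{-1}\sum_i\E(E^i)^2\prec\la^2$, where
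\[
E^i:=\frac1N\sum_{j\ne i}|\nn V(y^i-y^j)-\nn V(\chi^i-\chi^j)|.
\]
Put $u^i:=|y^i-\chi^i|+\la$, $a^{ii}:=0$, and $a^{ij}:=N^{-1}\{1+(|\chi^i-\chi^j|+\la)^{-1}\}$ for $i\ne j$. By \eqref{holder} with $r=\la$, the $(i,j)$ term of $E^i$ is at most $Ca^{ij}(u^i+u^j)$.

Given $\chi^i$, the row sum $\sum_ja^{ij}$ has mean at most $C\log(1/\tau)$, since $\pi$ is bounded. Its terms are conditionally independent and bounded by $CN^{-1/2}$. Hence all its $L^k$ norms are $\prec1$. Call $i$ good if this row sum is at most $\tau^{-\eta}$.

The symmetric nonnegative matrix $(a^{ij})$, restricted to good indices, has operator norm at most $\tau^{-\eta}$. So pairs of good indices contribute at most $C\tau^{-2\eta}N^{-1}\sum_i\E(u^i)^2\prec\tau^{-2\eta}\la^2$. For the other pairs use \eqref{holder} with $r=1$. A given index fails to be good with probability smaller than any power of $\tau$, so by H\"older's inequality these pairs contribute $O(\tau^2)$. As $\eta$ is arbitrary, the claim follows.
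\end{proof}

\begin{lem}\label{avg}
For deterministic vectors $g_k$ with $|g_k|\le1$,
\[
\Big\|\dd\sum_{k=1}^n\<g_k,Z^1(k\DD)\>\Big\|_2\le C(m^{-1/2}+s_0^4\la).
\]
\end{lem}

\begin{proof}
Let $(\F_s)$ be the filtration in rescaled time. Fix $s\ge2s_0$ and put $\sigma=s-s_0$. Let $Z'$ solve \eqref{lang} from time $\sigma$, driven by $w^1$, with $Z'(\sigma)=Z^1(\sigma)$. Up to time $(\sigma+2s_0)\wedge(T/\tau)$, the process $Z^1+\bar w-\bar w(\sigma)$ solves the same equation with an extra drift of $L^2$ norm $\prec\la+\sqrt{s_0/N}$, by Lemmas \ref{mom} and \ref{force}. Since $U$ is convex, $\|Z^1-Z'\|_2\prec s_0^2\la$ at each of these times.

The $L^k$ norms of $Z'$ are $\prec1$, by synchronous coupling with a stationary solution. By Lemma \ref{eq}(ii), the expected total variation distance between $\pi$ and the conditional law of $Z'(s)$ given $\F_\sigma$ is smaller than any power of $\tau$. Using the spectral gap, we conclude that
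\[
\|\E[Z^1(s)\mid\F_{s-s_0}]\|_2\prec s_0^2\la,\qquad|\E Z^1(s)\otimes Z^1(s')|\le Ce^{-c(s'-s)}+Cs_0^3\la
\]
for $s\le s'\le s+s_0$.

The variables $Z^\circ(s):=Z^1(s)-\E[Z^1(s)\mid\F_{s-s_0}]$ satisfy the same covariance bound and are uncorrelated at lags larger than $s_0$. Consequently
\[
\E\Big|\dd\sum_{k\DD\ge2s_0}\<g_k,Z^\circ(k\DD)\>\Big|^2\le C(\dd+\tau)+C(\dd+\tau s_0)s_0^3\la\le\frac Cm+Cs_0^8\la^2 .
\]
The conditional means contribute $\prec s_0^2\la$ to the norm. The terms with $k\DD<2s_0$ contribute $\prec\tau s_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $N<\infty$ and $\theta=\theta_0$. Write $\<f,g\>_n=\dd\sum_kf(k\dd)^*g(k\dd)$ and $|f|_n^2=\<f,f\>_n$. We have $X^1(t)=\bar X(t)+\ell Z^1(t/\tau)$. By \eqref{center}, Lemma \ref{avg} and \eqref{rel}, every continuous $g$ satisfies
\begin{equation}\label{lin}
\<g,X^1-x\>_n=\vv N^{-1/2}\int_0^T\<g,G\>\d t+O_P(\ell m^{-1/2})+o_P(v).
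\end{equation}

For large $n$ we have $|x^\theta-x|_n\ge c|\theta-\theta_0|$ on $\overline\Theta$. Near $\theta_0$ this follows from \eqref{taylor}, because $\Gamma$ is injective and $I_0$ is invertible. Away from $\theta_0$ it follows from ({\bf A4}) and compactness. The definition of $\hat\theta$ and \eqref{taylor} now give
\[
c|\hat\theta-\theta_0|^2\le2\<x^{\hat\theta}-x,X^1-x\>_n\le2|\hat\theta-\theta_0|\,|\<\dot x,X^1-x\>_n|+C|\hat\theta-\theta_0|^2|X^1-x|_n .
\]
By \eqref{apriori}, $|X^1-x|_n\to0$ in probability. By \eqref{lin}, $\<\dot x,X^1-x\>_n=O_P(v)$. This proves the theorem for finite $N$.

If $N=\infty$, use Lemma \ref{wp}(iii) to choose, for each $(\vv,n)$, a finite $N$ so large that the two laws of the data are within $\vv$ in total variation and the ratio of the two rates is within $\vv$ of one. Then apply the finite case.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{s3}

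\begin{proof}[Proof of Theorem \ref{th2}]
Work under $\theta_0$ and put $u^i(t):=\vv^{-1}\sqrt N\{b(X^i_t,\mu^N_t,\theta)-b(X^i_t,\mu^N_t,\theta_0)\}$. By Girsanov's theorem the two laws are equivalent, and
\[
\log\frac{\d\mathbf P_\theta}{\d\mathbf P_{\theta_0}}=\frac1{\sqrt N}\sum_i\int_0^T\<u^i,\d B^i\>-\frac1{2N}\sum_i\int_0^T|u^i|^2\d t .
\]
By ({\bf A2}) and \eqref{apriori}, $u^1-\dot bh\to0$ in $L^2(\d t\times\P)$. Exchangeability and It\^o's isometry give \eqref{full} with $\Lambda_0=\int_0^T\dot b^*\d B^0$. The variables $\mathcal E:=\exp(h^*\Lambda_0-\frac12h^*I_0h)$ are uniformly integrable with mean one. Hence $\d\mathbf P_\theta/\d\mathbf P_{\theta_0}-\mathcal E\to0$ in $L^1$.

Suppose now that $N\tau(\tau\vee\dd)\to0$, that is, $\ell m^{-1/2}=o(\vv N^{-1/2})$. For continuous $g$, \eqref{lin} and \eqref{G} give
\[
\vv^{-1}\sqrt N\<g,X^1-x\>_n=\int_0^T\<\Gamma^*g,\d B^0\>+o_P(1).
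\]
The left side is a function of the data. Since $\Gamma$ is injective, the functions $\Gamma^*g$ with $g$ continuous are dense in $L^2$. By a diagonal argument, $\Lambda_0$ differs from a function of the data by $o_P(1)$. After truncation, it follows that $\mathcal E$ is within $o(1)$ in $L^1$ of a function of the data. The same then holds for $\d\mathbf P_\theta/\d\mathbf P_{\theta_0}$. Its conditional expectation given the data is $\d P_\theta/\d P_{\theta_0}$, and conditional expectation is an $L^1$ contraction. This proves the second assertion.
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{s4}

We begin with the information in one transition. By orthogonal invariance, $\E SS^*=J(\DD\wedge1)\mathrm{Id}$.

\begin{lem}\label{J}
We have $c\le J\le C$. Moreover, with $f:=\partial_1U$,
\[
|J-\pi(|\nn f|^2)|\le C\sqrt\DD\quad(\DD\le1),\qquad|J-4\pi(f^2)|\le Ce^{-c\DD}\quad(\DD\ge1).
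\]
\end{lem}

\begin{proof}
Let $\mathcal A$ be the generator of \eqref{lang}, and write $Z=Z^\star$. The first component $S_1$ of $S$ is the conditional expectation, given the endpoints, of
\[
M:=\int_0^\DD\<\nn f(Z),\d w\>=f(Z(\DD))-f(Z(0))-\int_0^\DD\mathcal Af(Z(s))\d s .
\]
Hence $\|S_1-M\|_2\le C\DD$. As $\E M^2=\DD\pi(|\nn f|^2)$, the first estimate follows.

For $s\le\DD/2$, the variable $\Xi=\mathcal Af(Z(s))-\mathsf P_s\mathcal Af(Z(0))$ has conditional mean zero given $Z(0)$. The Markov property at time $\DD/2$ and Lemma \ref{eq}(ii) give $|\E[\Xi\,\phi(Z(0),Z(\DD))]|\le Ce^{-c\DD}$ whenever $|\phi|\le1$. So $\E[\Xi\mid Z(0),Z(\DD)]$ is exponentially small in $L^1$. It is bounded in $L^4$, hence also exponentially small in $L^2$. By reversibility, the corresponding statement holds for $s\ge\DD/2$ with the endpoints exchanged. Since $\int_0^{\DD/2}\mathsf P_s\mathcal Af\,\d s=\mathsf P_{\DD/2}f-f$ and $\pi(f)=0$, we obtain $\|S_1-2f(Z(\DD))\|_2\le Ce^{-c\DD}$. This gives the second estimate, and $J\le C$ follows.

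Finally, $\int z_1f\,\d\pi=\frac12$, so $\pi(f^2)\ge c$, and $\pi(|\nn f|^2)\ge c$ by the spectral gap. This bounds $J$ from below for small $\DD$. For the remaining $\DD$, apply the Cauchy-Schwarz inequality to
\[
\E[S_1f(Z(\DD))]=\E[Mf(Z(\DD))]=2\pi(f^2-f\mathsf P_\DD f)\ge2(1-e^{-c\DD})\pi(f^2).\qedhere
\]
\end{proof}

Put $\kk^2:=m/(N\tau)$, so that $v=\ell m^{-1/2}\sqrt{1+\kk^2}$. Theorem \ref{th2} deals with $\kk\to\infty$. In the next two lemmas $N<\infty$ and $\kk$ is bounded, so $N\tau\to\infty$. We identify the data with $(Y^1(k\DD))_{k\le n}$ and compare them with an ideal model. There are two cases.
\begin{itemize}
\item \emph{Case I: $\DD\le2s_0$.} Put $k_0=\lceil s_0/\DD\rceil$ and $\DD'=\DD$. Let $\mathsf p(y,y')$ be the transition density of \eqref{lang} over time $\DD$.
\item \emph{Case II: $\DD>2s_0$.} Put $k_0=0$, $\DD'=s_0$ and $\mathsf p(y,y')=\pi(y')$.
\end{itemize}
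For $k>k_0$, call $[k\DD-\DD',k\DD]$ the $k$-th window. The windows lie in $[s_0,T/\tau]$, their total length is at most $2Tms_0$, and $k_0\DD\le3s_0$. For $g\in C([0,T];\R^d)$ set
\[
c_k(g):=m^{-1/2}g(k\dd-\tau\DD')\mathbf 1_{\{k>2k_0\}}.
\]
Let $Q_g$ be the following law of $(y_1,\dots,y_n)$. The first $k_0$ coordinates have the same law as under $P_{\theta_0}$. For $k>k_0$, the conditional density of $y_k$ given the past is $\mathsf p(y_{k-1}-c_k(g),\,\cdot-c_k(g))$.

\begin{lem}\label{tv}
Let $h$ be bounded and $g_h:=\kk G+\sqrt{1+\kk^2}\,\dot xh$. Then $\|P_{\theta_0+vh}-\E Q_{g_h}\|_\TV\to0$, where the expectation is over $G$.
\end{lem}

\begin{proof}
Put $\theta=\theta_0+vh$, and note that $|\theta-\theta_0|\le C\ell$.

\emph{Step 1: the initial layer.} We show that the laws of $Y^1$ on $[0,3s_0]$ under $\theta_0$ and $\theta$ are within $o(1)$ in total variation. Apply Lemma \ref{wp}(ii), with $\tilde X$ the system under $\theta_0$. Let $D^j(s)=\ell^{-1}(\hat X^j-\tilde X^j)(\tau s)$. By \eqref{pin1} and ({\bf A2}), $\E|D^2(s)|^2\le C\tau s_0$ for $s\le3s_0$.

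In rescaled variables, the part of the drift difference in \eqref{pin2} that comes from $b$ is $O(\tau)$ in $L^2$. For the interaction, \eqref{holder} gives $|\nn V(z)-\nn V(z')|\le C(|z-z'|/r+\mathbf 1_{\{|z|\le r\}})$ when $0<r\le1$. The relative entropy is therefore at most
\[
C\tau s_0^2r^{-2}+C\int_0^{3s_0}\P(|Z^1(s)-Z^2(s)|\le r)\d s,
\]
where $Z^1,Z^2$ belong to the system under $\theta_0$. Apply It\^o's formula to $(r^2+y^2)^{1/2}$, with $y$ the first coordinate of $Z^1-Z^2$. This convex function has slope at most one, and second derivative at least $1/(3r)$ on $[-r,r]$. By Lemma \ref{mom} the last integral is thus $\prec rs_0$. Take $r=\tau^{1/3}$ and use Pinsker's inequality.

\emph{Step 2: the equation on the windows.} Now work under $\theta$. Build a Brownian motion $B'$ that coincides on $[0,k_0\dd]$ with an auxiliary independent Brownian motion and afterwards has the increments of $(N-1)^{-1/2}\sum_{j\ge2}B^j$. Let $G'$ solve \eqref{G} driven by $B'$. Define $g_h'$ with $G'$ in place of $G$, and put $c_k=c_k(g_h')$.

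For $|t-t'|\le6\tau s_0$ we have $\|G(t)-G'(t')\|_2\le C(N^{-1/2}+\sqrt{\tau s_0})$. Also $\dot x$ is Lipschitz, $g_h'(0)=0$, and $\kk m^{-1/2}=(N\tau)^{-1/2}$. Thus \eqref{center} gives $\|\bar Y(s)-c_k\|_2\prec s_0\la$ on the $k$-th window. By \eqref{resc} and Lemmas \ref{mom} and \ref{force}, on this window
\[
\d Y^1=-\nn U(Y^1-c_k)\d s+e(s)\d s+\d w^1,\qquad\|e(s)\|_2\prec s_0\la .
\]
Set $e=0$ off the windows. Since $m\la^2\le2\tau(\kk^2+1)$,
\[
\E\int_0^{T/\tau}|e|^2\d s\prec ms_0^3\la^2\le Cs_0^3\tau .
\]
In particular, the left side tends to zero.

\emph{Step 3: change of measure.} Stop $e$ when $\int|e|^2\d s$ reaches one, and remove the stopped drift by Girsanov's theorem. The new measure $\tilde\P$ has density bounded in $L^2(\P)$, and $\|\tilde\P-\P\|_\TV\to0$. The stopping occurs with probability $o(1)$. The two measures agree up to rescaled time $k_0\DD$. Under $\tilde\P$, the shifted motion $\tilde w^1$, the motions $w^j$ for $j\ge2$, and the rescaled auxiliary motion are independent Brownian motions in one filtration. Hence $G'$ keeps its law and is independent of the system up to time $k_0\DD$. Moreover, $\tilde w^1$ remains a Brownian motion when all of $G'$ is added to the filtration. Unless the stopping occurs, on each window
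\[
\d Y^1=-\nn U(Y^1-c_k)\d s+\d\tilde w^1 .
\]

In Case I the windows are adjacent. Given $G'$, this equation produces exactly the transitions of $Q_{g_h'}$, and Step 1 takes care of the first $k_0$ coordinates.

In Case II, the value of $Y^1-c_k$ at the start of a window has all $L^k$ norms $\prec1$, also under $\tilde\P$. Condition on $G'$ and on the past at that time. By Lemma \ref{eq}(ii), the law at the end of the window of the solution of the last equation is within $O(\tau^2)$ of $\pi(\cdot-c_k)$ in expected total variation. There are $n\le T/\tau$ windows, so these errors sum to $o(1)$.
\end{proof}

\begin{lem}\label{ideal}
Suppose that $J\to J_\infty$. Let $\Pi_g$ be the law on $[0,T]$ of $\int_0^\cdot g\,\d t+J_\infty^{-1/2}w$, with $w$ a Brownian motion. For any finite family of deterministic sequences $g\to g_\infty$ in $C([0,T];\R^d)$, the joint law of the $\d Q_g/\d Q_0$ under $Q_0$ converges to that of the $\d\Pi_{g_\infty}/\d\Pi_0$ under $\Pi_0$.
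\end{lem}

\begin{proof}
Write $c_k=c_k(g)$. Then $\d Q_g/\d Q_0=\prod_{k>2k_0}L_k$, where
\[
L_k=\frac{\mathsf p(y_{k-1}-c_k,y_k-c_k)}{\mathsf p(y_{k-1},y_k)}.
\]
In Case I, Lemma \ref{eq}(ii) shows that $y_{2k_0}$ has law within $o(1)$ of $\pi$ in total variation. We may therefore assume that the chain is stationary from then on. In Case II it is i.i.d.

Consider Case I, where $m\ge1/(2\tau s_0)$ and so $(1+\DD)^2/m\to0$. Let $S_k$ be the score $S$ evaluated at $(y_{k-1},y_k)$. The ratio $L_k$ is the conditional expectation, given the endpoints, of the Girsanov exponential $\mathcal E$ of
\[
D=\nn U(Z^\star)-\nn U(Z^\star-c_k)
\]
over one step. We have $|D|\le C|c_k|$ and $|D-\nn^2U(Z^\star)c_k|\le C|c_k|^2$. From $\mathcal E-1=\int\mathcal E\<D,\d w\>$, It\^o's isometry and Jensen's inequality, we get
\[
L_k-1=\<c_k,S_k\>+\gamma_k,\qquad\E\gamma_k^2\le C(\DD+\DD^2)m^{-2},\qquad\E\<c_k,S_k\>^4\le C\DD^2m^{-2}.
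\]
Both $S_k$ and $\gamma_k$ are martingale differences. As $n(\DD\wedge1)=Tm$, the sums over $k$ of the two bounds are $O((1+\DD)^2/m)$.

By the spectral gap, functions of the $k$-th and $l$-th steps, $k\ne l$, have correlation at most $e^{-c(|k-l|-1)\DD}$. Hence
\[
\operatorname{Var}\Big(\sum_k\<c_k,S_k\>^2\Big)\le Cn\DD^2m^{-2}(1+\DD^{-1})\to0 .
\]
The mean of this sum is $J\dd\sum_{k>2k_0}|g(k\dd-\tau\DD')|^2$, which tends to $J_\infty\int_0^T|g_\infty|^2\d t$. Expanding the logarithm gives
\[
\log\frac{\d Q_g}{\d Q_0}=\sum_k\<c_k,S_k\>-\frac{J_\infty}2\int_0^T|g_\infty|^2\d t+o_P(1).
\]
The first term is linear in $g$. The martingale central limit theorem and the Cram\'er-Wold device give the joint convergence.

In Case II, $L_k=\exp\{2U(y_k)-2U(y_k-c_k)\}$. Take $S_k=2\nn U(y_k)$. By Lemma \ref{eq}(i), the same bounds hold with $\DD$ replaced by $1$. By Lemma \ref{J}, $\E S_kS_k^*\to J_\infty\mathrm{Id}$. The argument is then the same.
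\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Set $\kk=0$ when $N=\infty$. From \eqref{info} and $\dot x=\Gamma\dot b$,
\begin{equation}\label{I2}
v^2\I=(1+\kk^2)\big\<\dot x,(\kk^2\Gamma\Gamma^*+J^{-1})^{-1}\dot x\big\>,
\end{equation}
and, for $N<\infty$,
\[
\frac{\vv^2}N\I=\big\<\dot b,\Gamma^*\Gamma\{\Gamma^*\Gamma+(\kk^2J)^{-1}\}^{-1}\dot b\big\>.
\]
If $\kk\to\infty$, the last matrix tends to $I_0$, by the spectral theorem and the injectivity of $\Gamma$. It is always at most $\|\Gamma\|^2\{\|\Gamma\|^2+(\kk^2J)^{-1}\}^{-1}I_0$. Since $c\le J\le C$, this proves (iii).

Every subsequence has a further subsequence along which $J\to J_\infty$ and $\kk\to\kk_\infty\in[0,\infty]$, and $N$ is either always finite or always infinite. Along it, $v^2\I$ tends to a positive definite matrix $I$, which equals $I_0$ if $\kk_\infty=\infty$. So $v^2\I$ and its inverse are bounded. We claim that, along such a subsequence and under $P_{\theta_0}$,
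\begin{equation}\label{claim}
\log\frac{\d P_{\theta_0+vh}}{\d P_{\theta_0}}\to h_\infty^*\Lambda_\infty-\frac12h_\infty^*Ih_\infty,\qquad\Lambda_\infty\sim\mathrm N(0,I),
\end{equation}
in law, jointly for any finite family of sequences $h\to h_\infty$.

If $\kk_\infty=\infty$, this follows from Theorem \ref{th2}.

Suppose next that $\kk_\infty<\infty$ and $N<\infty$. The likelihood ratios in Lemma \ref{ideal} and their limits have mean one, so they are uniformly integrable. Hence, for $g\to g_\infty$ and fixed $g'$,
\[
\|Q_g-Q_{g'}\|_\TV\to\|\Pi_{g_\infty}-\Pi_{g'}\|_\TV\le C\sup_t|g_\infty(t)-g'(t)| .
\]
Let $G^\eta$ be a function of $G$ with finitely many values and $\E\sup_t|G-G^\eta|\le\eta$. Put $g_{h,\infty}=\kk_\infty G+\sqrt{1+\kk_\infty^2}\,\dot xh_\infty$, and define $g^\eta_h$ by the same formula with $G^\eta$ in place of $G$. By dominated convergence,
\[
\limsup\|\E Q_{g_h}-\E Q_{g_h^\eta}\|_\TV\le C\eta,\qquad\|\E\Pi_{g_{h,\infty}}-\E\Pi_{g^\eta_h}\|_\TV\le C\eta .
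\]
Lemma \ref{ideal} applies directly to the finite mixtures. Letting $\eta\to0$, we find that the densities of the $\E Q_{g_h}$ with respect to $Q_0$ converge jointly in law to those of the $\E\Pi_{g_{h,\infty}}$ with respect to $\Pi_0$. The limits are positive with mean one. Thus the likelihood ratios between the mixtures converge in law under the mixture with $h=0$. By Lemma \ref{tv}, so do those of the $P_{\theta_0+vh}$.

The limiting mixture is the law of the signal $\sqrt{1+\kk_\infty^2}\,\dot xh_\infty$ observed in Gaussian noise with covariance operator $\kk_\infty^2\Gamma\Gamma^*+J_\infty^{-1}$. By the Cameron-Martin formula and \eqref{I2}, it is a Gaussian shift with information $I$. This proves \eqref{claim}.

If $N=\infty$, choose for each $(\vv,n)$ a finite $N$ so large that $\kk\le\vv$ and, by Lemma \ref{wp}(iii), the laws of the data at the finitely many parameter values involved change by at most $\vv$ in total variation. Then \eqref{claim} follows from the finite case with $\kk_\infty=0$.

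Let $e_1,\dots,e_p$ be the standard basis and define
\[
\Lambda_i:=\log\frac{\d P_{\theta_0+ve_i}}{\d P_{\theta_0}}+\frac{v^2}2\I_{ii}.
\]
By the joint convergence in \eqref{claim}, $\Lambda$ converges in law to $\Lambda_\infty$ and the remainder in (i) converges to zero. Since the initial subsequence was arbitrary, (i) follows.

For (ii), round $\hat\theta$ to a nearest point $\theta^\circ$ of the lattice $v\mathbb Z^p$. The data have a Lebesgue density. Let $\mathcal Q(u)$ be the polynomial of degree at most two that agrees with the log-likelihood at $\theta^\circ+vu$ for $u=e_i+e_j$, $0\le i\le j\le p$, where $e_0=0$. Put $\tilde\theta=\theta^\circ+v\arg\max\mathcal Q$ when this is well defined, and $\tilde\theta=\hat\theta$ otherwise.

By Theorem \ref{th1}, with probability arbitrarily close to one, $h^\circ=(\theta^\circ-\theta_0)/v$ equals one of a bounded number of bounded deterministic sequences. So (i) applies at the interpolation points. Up to an additive constant, the coefficients of $\mathcal Q$ differ by $o_P(1)$ from those of
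\[
u\mapsto(h^\circ+u)^*\Lambda-\frac{v^2}2(h^\circ+u)^*\I(h^\circ+u).
\]
Hence $v^{-1}(\tilde\theta-\theta_0)=(v^2\I)^{-1}\Lambda+o_P(1)$ under $P_{\theta_0}$. Le Cam's third lemma gives (ii).
\end{proof}

\section{Proof of Example \ref{exa}}\label{s5}

\begin{proof}[Proof of Example \ref{exa}]
Here $\varphi\equiv1$, so $\ell=\tau=\vv^2$ and $V(z)=|z|$. The density $\pi(z)=\frac12\cosh^{-2}z$ satisfies $\operatorname{sign}*\pi=\tanh=-\frac12(\log\pi)'$. It is therefore the density of Lemma \ref{eq}, and $U'=\tanh$. Under $\pi$, the variable $y=\tanh z$ is uniform on $(-1,1)$. Lemma \ref{J} gives the two limits $\E(1-y^2)^2=8/15$ and $4\E y^2=4/3$.

For the first drift, take for $\varrho$ the normalized Lebesgue measure. Condition ({\bf A1}) holds because $\theta^{(2)}>0$ and $z\mapsto-z^3$ is decreasing. Conditions ({\bf A2}) and ({\bf A3}) hold because $b$ is a polynomial in $\theta$, $\zeta(0)$, $\int\zeta$ and $\int\bar\mu$, in which $\int\bar\mu$ appears only through $\theta^{(2)}\int\bar\mu$. We have $\dot b(t)=(1,a(t))$, where
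\[
a(t)=-x(t)^3+x(t)+2\int_{-r_0}^0x(t+u)\d u.
\]
Since $\xi=0$, $a'(0+)=\theta_0^{(1)}>0$, so $a$ is not constant and $I_0$ is invertible. If $x^\theta=x$, then $\dot b(\theta-\theta_0)\equiv0$ by linearity in $\theta$, so $\theta=\theta_0$. This proves ({\bf A4}).

For $b\equiv\theta$ the assumptions are immediate. We have $\dot x(t)=t$ and $I_0=T$, and $\Gamma\Gamma^*$ has kernel $s\wedge t$. By \eqref{info}, $\I=N\vv^{-2}\int_0^Ttf(t)\d t$, where $\Gamma\Gamma^*f+\omega^{-2}f=t$. Differentiating gives $f''=\omega^2f$, $f(0)=0$ and $f'(T)=\omega^2$. Thus $f(t)=\omega\sinh(\omega t)/\cosh(\omega T)$, and $\int_0^Ttf(t)\d t=T-\omega^{-1}\tanh(\omega T)$.
\end{proof}

\end{document}
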